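\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{stmaryrd}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\AND}{\mathbin{\mathrm{AND}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\bound}{\mathrm{bound}}
\newcommand{\New}{\mathrm{New}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket_G}
\newcommand{\frag}[1]{\mathrm{SPARQL}(#1)}
\newcommand{\vx}{{?x}}
\newcommand{\vy}{{?y}}
\newcommand{\vz}{{?z}}

\begin{document}

\title{SPARQL satisfiability is undecidable \\ with three variables, two OPTs and one filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
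\maketitle

\begin{abstract}
Zhang, Van den Bussche and Picalausa showed that satisfiability of core SPARQL patterns is undecidable when filters may use negated bound-constraints, or constant-equalities, or both equalities and nonequalities. Their reductions use unboundedly many variables and OPT, FILTER and UNION operators. We determine how far these four numbers can be lowered, and find that all four minima are attained at once. Satisfiability is undecidable for UNION-free patterns with three variables, two OPT operators and a single atomic filter, which can be a negated bound-constraint or an equality with a literal. One equality filter and one nonequality filter can be used instead. In each case the pattern can be fixed in advance, apart from a conjunction of variable-free triples. Lowering any of the bounds restores decidability. For the same three kinds of filters, and with UNION allowed, the problem is NEXPTIME-complete with two variables and $\Sigma^p_2$-complete with one OPT. The proof also yields a single existential rule with three body variables, using constants and binary predicates, for which query entailment is undecidable.
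\end{abstract}

\section{Introduction}

SPARQL is the language in which RDF graphs are usually queried. Its core, as formalized by P\'erez, Arenas and Gutierrez \cite{pag}, builds \emph{patterns} from triple patterns by means of the operators AND, UNION, OPT and FILTER\@. The most basic question in the static analysis of a pattern is whether it is \emph{satisfiable}, that is, whether it has an answer on at least one graph.

Zhang, Van den Bussche and Picalausa \cite{zvp} classified this problem by the kinds of atomic constraints that filters may use. They found three minimal undecidable fragments: $\frag{\neg\bound}$, with negated bound-constraints; $\frag{=_c}$, with equalities between a variable and a constant; and $\frag{=,\neq}$, with equalities and nonequalities between variables. Every fragment that contains none of the three has its satisfiability problem in NP.

Their undecidability proofs translate expressions of an algebra of binary relations \cite{tvz}. Each composition costs a variable, each union costs a UNION, and each difference costs an OPT and at least one FILTER\@. One might therefore hope to decide satisfiability for patterns that contain many triple patterns but little else. We determine exactly where this hope ends.

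Our main result is that there are three fixed conjunctions $Q_0$, $Q_1$, $Q_2$ of triple patterns, in the variables $\vx$, $\vy$, $\vz$, for which satisfiability of
\[
\bigl(D \OPT ((Q_0 \OPT Q_1) \AND Q_2)\bigr) \FILTER \neg\bound(\vz)
\]
is undecidable. The only input is $D$, a conjunction of triples without variables. Variants of this pattern work in $\frag{=_c}$, with one filter that compares a variable to a literal, and in $\frag{=,\neq}$, with two filters.

None of the numbers can be lowered. We thus obtain the decidability status of every class of patterns given by a choice of constraint kinds together with bounds on the numbers of variables and of OPT, FILTER and UNION operators (Theorem~\ref{thmclass}). The bound on UNION turns out to be irrelevant to decidability. When UNION is allowed freely, each of the three fragments is NEXPTIME-complete with two variables and $\Sigma^p_2$-complete with one OPT.

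Some of the restrictions have precedents when taken separately. Tan, Van den Bussche and Zhang \cite{tvz} bound the nesting depth of difference, though not the number of its occurrences. Zhang, Van den Bussche, Wang and Wang \cite{zvww} prove undecidability from AND and MINUS alone, so doing without UNION is not new in itself. First-order logic with three variables is undecidable \cite{kmw}, even over one binary relation \cite{nakamura}, but there the Boolean connectives may be used freely. Closest to our proof are results on existential rules: query entailment is undecidable for a fixed set of rules \cite{cgk}, and for a single rule when its number of variables is not restricted \cite{blms}.

The difficulty lies in imposing the restrictions together. The displayed pattern can state just one rule, which says that every path of length two of a certain kind is accompanied by a second such path. It has no UNION with which to list several rules, and no spare variable with which to consult a transition table. We show that this one rule can both build a grid and carry out a computation on it. To this end we split each edge into three triples. A new element receives some of these triples when it is created, and later applications of the same rule supply the rest.

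Section~\ref{secdef} fixes the definitions and states the classification. Section~\ref{secdec} treats the decidable fragments and Section~\ref{secund} the undecidable ones. Section~\ref{seccons} draws consequences for well-designed patterns and for existential rules, and Section~\ref{secconcl} concludes.

\section{SPARQL and its bounded fragments} \label{secdef}

We use the same formalization as \cite{zvp}.

\subsection{Graphs and patterns}

Fix pairwise disjoint infinite sets of IRIs, blank nodes, literals and variables. Members of the first three are \emph{terms}; IRIs and literals are \emph{constants}. An (RDF) \emph{graph} is a finite set of triples of terms in which the first entry is not a literal and the second entry, the \emph{predicate}, is an IRI.

A \emph{triple pattern} is a triple of constants and variables whose second entry is not a literal. \emph{Patterns} are obtained from triple patterns by the operations $P \AND P'$, $P \UNION P'$, $P \OPT P'$ and $P \FILTER \varphi$. Here $\varphi$ is one of
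\[
\bound(\vx), \quad \neg\bound(\vx), \quad \vx=\vy, \quad \vx\neq\vy, \quad \vx=c, \quad \vx\neq c,
\]
where $c$ is a constant and the variables in $\vx \neq \vy$ are distinct. These six kinds of constraint are denoted by $\bound$, $\neg\bound$, $=$, $\neq$, $=_c$ and $\neq_c$.

A \emph{mapping} is a function from a finite set of variables to terms. Two mappings are \emph{compatible} if they agree wherever both are defined. The set $\sem P$ of \emph{answers} to $P$ on $G$ is defined as follows.
\begin{itemize}
\item The answers to a triple pattern are the mappings, defined on exactly its variables, that send it into $G$.
\item $\sem{P \UNION P'} = \sem P \cup \sem{P'}$.
\item $\sem{P \AND P'}$ consists of all $\mu\cup\mu'$ with $\mu\in\sem P$ and $\mu'\in\sem{P'}$ compatible.
\item $\sem{P \OPT P'}$ consists of $\sem{P \AND P'}$ and all $\mu \in \sem P$ that are compatible with no member of $\sem{P'}$.
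\item $\sem{P \FILTER \varphi}$ consists of the $\mu\in\sem P$ that satisfy $\varphi$. A mapping satisfies $\neg\bound(\vx)$ if it is undefined on $\vx$. It satisfies any other constraint if it is defined on the variables mentioned and the comparison, if there is one, is true.
\end{itemize}
The pattern $P$ is \emph{satisfiable} if $\sem P\neq\emptyset$ for some graph $G$. The only possible answer to a variable-free pattern is the empty mapping. If that mapping is an answer, we say that the pattern \emph{holds} in $G$.

\subsection{Bounded fragments}

For a set $F$ of constraint kinds, $\frag F$ is the class of patterns whose filters all have a kind in $F$. We will use the following result.

\begin{theorem}[\cite{zvp}] \label{thmzvp}
Satisfiability is in NP for $\frag{\bound,=,\neq_c}$ and for $\frag{\bound,\neq,\neq_c}$.
\end{theorem}

For $v,o,f,u\in\mathbb N\cup\{\infty\}$, let $\frag F[v,o,f,u]$ be the class of patterns in $\frag F$ with at most $v$ distinct variables and at most $o$, $f$ and $u$ occurrences of OPT, FILTER and UNION, respectively. We leave AND unbounded, since bounding all four operators leaves finitely many patterns up to renaming. The classification reads as follows.

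\begin{theorem} \label{thmclass}
Satisfiability for $\frag F[v,o,f,u]$ is undecidable if and only if $v\geq3$, $o\geq2$, and at least one of the following holds:
\begin{enumerate}
\item $f\geq1$, and $F$ contains $\neg\bound$ or $=_c$;
\item $f\geq2$, and $F$ contains both $=$ and $\neq$.
\end{enumerate}
\end{theorem}

As in \cite{zvp}, the constant in a constraint of kind $=_c$ may be a literal. Remark~\ref{remiri} discusses the restriction to IRIs.

\subsection{Testing for emptiness}

All our lower bounds ask whether a variable-free pattern $D$ can hold while another pattern $Q$ has no answer. Reserve an IRI $q$, take the literal $42$, and define
\begin{align*}
P_1(D,Q) &= (D \OPT Q) \FILTER \neg\bound(\vz), \\
P_2(D,Q) &= \bigl((D \OPT Q) \AND (q,q,\vz)\bigr) \FILTER \vz=42, \\
P_3(D,Q) &= \bigl((D \OPT (Q \FILTER \vx\neq\vy)) \\
&\qquad\qquad \AND (\vx,q,\vy)\bigr) \FILTER \vx=\vy.
\end{align*}
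These are versions of the known encodings of set difference \cite{ag,ap,zvp} that spend no variable beyond those of $Q$. In the next lemma $\vz$ is allowed to be the same variable as $\vx$. We call an answer $\mu$ to $Q$ \emph{proper} if $\mu(\vx)\neq\mu(\vy)$.

\begin{lemma} \label{lemwrap}
Let $D$ be variable-free, and let all predicates in $D$ and $Q$ be IRIs other than $q$. Suppose that, on every graph, each answer to $Q$ is defined on $\vx$, $\vy$ and $\vz$, and does not map $\vz$ to a literal.
\begin{enumerate}
\item If $D$ holds in some graph on which $Q$ has no answer, then all three patterns $P_i(D,Q)$ are satisfiable.
\item If one of the three is satisfiable, then $D$ holds in some graph on which $Q$ has no proper answer.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, add $(q,q,42)$ and $(q,q,q)$ to the graph. This affects neither $D$ nor $Q$. In each pattern the displayed OPT returns the empty mapping, which extends to an answer.

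For the second, let $P_i(D,Q)$ have an answer on $G$. Then $D$ holds in $G$. Suppose that $Q$ had a proper answer on $G$. The right operand of the displayed OPT would then have an answer, so the OPT would return exactly the answers to that operand. These map $\vz$ to a non-literal, and for $i=3$ they are all proper. No extension of such a mapping passes the final filter, a contradiction.
\end{proof}

\section{Decidable fragments} \label{secdec}

In this section we prove the only-if direction of Theorem~\ref{thmclass}. If neither of its two numbered conditions holds, then each pattern in the class belongs to one of the fragments of Theorem~\ref{thmzvp}. The cases $o\leq1$ and $v\leq2$ are covered by the following theorem.

\begin{theorem} \label{thmdec}
Satisfiability is in $\Sigma^p_2$ for patterns with at most one OPT, and in NEXPTIME for patterns with at most two variables. If $F$ and $f$ meet condition 1 or 2 of Theorem~\ref{thmclass}, then the problem is $\Sigma^p_2$-complete for $\frag F[\infty,1,f,\infty]$ and NEXPTIME-complete for $\frag F[2,2,f,\infty]$.
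\end{theorem}

The arguments are adaptations of the standard ones for $\exists^*\forall^*$ sentences and for two-variable logic \cite{bgg,furer,gkv}.

\subsection{Upper bounds}

\begin{lemma}
Satisfiability is in $\Sigma^p_2$ for patterns in which the right operand of every OPT is OPT-free.
\end{lemma}
\begin{proof}
An answer on a graph $G$ has a derivation. It selects one operand at each UNION it visits, selects both operands or just the left one at each OPT it visits, and assigns a mapping to each visited subpattern. Let $G'\subseteq G$ consist of the images of the visited triple patterns. An OPT-free pattern gains no answers when triples are deleted. So a mapping that was compatible with no answer to a right operand on $G$ is compatible with none on $G'$, and the derivation remains valid on $G'$.

We can therefore guess a graph of polynomial size together with a derivation. The only steps that cannot be checked directly assert that an OPT-free pattern has no answer compatible with a given mapping. Such an assertion is in coNP.
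\end{proof}

\begin{lemma}
Satisfiability is in NEXPTIME for patterns with at most two variables.
\end{lemma}
\begin{proof}
Two-variable first-order logic, with equality and unary and binary relation symbols, has the finite model property, and its satisfiability problem is in NEXPTIME \cite{gkv}. We translate a pattern $P$ with variables among $x,y$ into this logic in polynomial time.

We first describe the graph. Let $C_P$ be the set of constants of $P$. They are represented by unary relations, axiomatized as pairwise disjoint singletons. An atom with a constant as an argument can then be expressed by quantifying a variable that the atom does not otherwise use. For each \emph{template} $t\in(C_P\cup\{x,y\})^3$ take a binary symbol $R_t$. The intended meaning of $R_t(a,b)$ is that the graph contains the triple $t[a,b]$ obtained by putting $a$ for $x$ and $b$ for $y$. We require $R_t$ to be empty if $t$ has a literal in first or second position. For each template $t$ and each substitution $\theta\colon\{x,y\}\to C_P\cup\{x,y\}$ we require
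\[
\forall x\forall y\,\bigl(R_t(\theta x,\theta y)\leftrightarrow R_{\theta t}(x,y)\bigr).
\]
Every graph gives a model of these axioms.

Conversely, in any model the truth of $R_t(a,b)$ depends only on the triple $t[a,b]$. Indeed, the substitutions that identify $x$ with $y$ show that an argument is irrelevant when its variable is missing from $t$. So we may assume that $a$ and $b$ are entries of the triple. Fix one representation $t_0[a_0,b_0]$ of this triple in which members of $C_P$ are named by themselves and equal entries have equal names. Let $\theta$ send $x$ and $y$ to the names of $a$ and $b$. Then $\theta t=t_0$, so $R_t(a,b)$ is equivalent to $R_{t_0}(a_0,b_0)$. Hence a finite model describes a graph, if we take its unnamed elements to be fresh IRIs.

Next, for each subpattern $P'$ and each $V\subseteq\{x,y\}$, take a binary symbol $M_{P',V}$, saying that the restriction of the current assignment to $V$ is an answer to $P'$. We add an axiom defining each such symbol. The definitions for triple patterns, UNION and FILTER are immediate. For $P'\AND P''$ the definition is
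\[
\bigvee_{V'\cup V''=V} M_{P',V'}(x,y)\land M_{P'',V''}(x,y).
\]
For $P'\OPT P''$ we add the disjunct
\[
M_{P',V}(x,y)\land\bigwedge_{V''\subseteq\{x,y\}}\neg\exists(V''\setminus V)\,M_{P'',V''}(x,y).
\]
Finally we assert $\exists x\exists y\bigvee_V M_{P,V}(x,y)$. The resulting sentence has a finite model exactly when $P$ is satisfiable.
\end{proof}

\subsection{Lower bounds}

The next two propositions complete the proof of Theorem~\ref{thmdec}. In both, $F$ and $f$ meet condition 1 or 2 of Theorem~\ref{thmclass}, and we apply Lemma~\ref{lemwrap} with $\vz$ equal to $\vx$.

\begin{proposition}
Satisfiability for $\frag F[\infty,1,f,\infty]$ is $\Sigma^p_2$-hard.
\end{proposition}
\begin{proof}
It is $\Sigma^p_2$-hard to decide the truth of $\exists\bar X\,\neg\exists\bar Y\,\psi$, for a Boolean formula $\psi$ in CNF \cite{stockmeyer}. Take IRIs $p,c_0,c_1$, and regard each $X_i$ as a further IRI and each $Y_j$ as a SPARQL variable. Let $D$ be the AND of $(c_0,p,c_0)$, $(c_1,p,c_1)$ and all patterns $(X_i,p,c_0)\UNION(X_i,p,c_1)$. Translate $\psi$ into a pattern $\hat\psi$ by replacing each unnegated variable $Z$ by $(Z,p,c_1)$, each $\neg Z$ by $(Z,p,c_0)$, and the connectives by AND and UNION\@. Put
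\[
Q=(\vx,p,c_0)\AND(\vy,p,c_1)\AND\hat\psi.
\]

Suppose that some assignment to $\bar X$ makes $\psi$ unsatisfiable. Take the graph with the triples $(c_0,p,c_0)$, $(c_1,p,c_1)$ and, for each $X_i$, the triple recording its value. No term has two truth values, so $Q$ has no answer.

Conversely, let $D$ hold in a graph on which $Q$ has no proper answer. Give each $X_i$ a value recorded for it in the graph. If this assignment extended to a satisfying one, we would obtain a proper answer with values in $\{c_0,c_1\}$. So it does not, and the quantified formula is true.
\end{proof}

\begin{proposition}
Satisfiability for $\frag F[2,2,f,\infty]$ is NEXPTIME-hard.
\end{proposition}
\begin{proof}
The following problem is NEXPTIME-hard \cite{furer,papadimitriou}: given tiles with horizontal and vertical compatibility relations, a corner tile, and $n\geq1$ in unary, decide whether the $2^n\times2^n$ square can be tiled with the corner tile at the origin.

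Say that $a$ has \emph{label} $\lambda$ if the triple $(a,p,\lambda)$ is present. We use the labels $\mathit{cell}$ and $\mathit{mark}$, one label for each tile, and two labels for each of the $2n$ bits of a position. Let $D$ say that an IRI $c$ is a cell with all bits zero and with the corner tile, and that two other IRIs are marks. The following conditions are expressed by patterns of polynomial size, using only AND, UNION and the variables shown.
\begin{itemize}
\item $\mathrm{Clash}(\vx)$: the element $\vx$ has both labels of some bit.
\item $\mathrm{Next}(\vx,\vy)$: the element $\vy$ is a cell, has a tile label, and its bits spell the successor modulo $4^n$ of a number spelled by the bits of $\vx$.
\item $\mathrm{Bad}(\vx,\vy)$: the two elements have adjacent positions and incompatible tiles.
\end{itemize}
Let $Q$ be the UNION of $\mathrm{Bad}(\vx,\vy)$, of $\mathrm{Clash}(\vx)\AND(\vy,p,\mathit{mark})$, and of
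\[
\bigl((\vx,p,\mathit{cell})\OPT\mathrm{Next}(\vx,\vy)\bigr)\AND(\vy,p,\mathit{mark}).
\]

A tiling gives a graph with one cell per position, in which the marks have no other labels. There $Q$ has no answer, because the OPT always binds $\vy$ to a cell.

Conversely, let $D$ hold in a graph on which $Q$ has no proper answer. Every element differs from one of the two marks. So no element has a clash, and every cell has a Next-successor. Following successors from $c$ we find pairwise distinct cells for all positions. As Bad has no proper answer, their tile labels provide a tiling.
\end{proof}

\section{Undecidable fragments} \label{secund}

The if direction of Theorem~\ref{thmclass} follows from our main result.

\begin{theorem} \label{thmmain}
There are fixed conjunctions $Q_0,Q_1,Q_2$ of triple patterns, with variables among $\vx,\vy,\vz$, such that $Q=(Q_0\OPT Q_1)\AND Q_2$ has the following property. For each $i\in\{1,2,3\}$ it is undecidable, given a conjunction $D$ of variable-free triple patterns, whether $P_i(D,Q)$ is satisfiable.
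\end{theorem}

We first present the problem from which we reduce and then the patterns. After that we prove the two directions of the reduction.

\subsection{Computations on a grid}

Consider a cellular automaton with a finite alphabet $\Delta$, containing a blank $\square$ and a failure symbol $\boxtimes$, and a local rule $\delta\colon\Delta^3\to\Delta$ with $\delta(\square,\square,\square)=\square$. A nonempty word $\sigma$ over $\Delta$ determines configurations $\xi_j\colon\mathbb Z\to\Delta$. The configuration $\xi_0$ has $\sigma$ in positions $1,\dots,|\sigma|$ and is blank elsewhere, and
\[
\xi_{j+1}(i)=\delta(\xi_j(i-1),\xi_j(i),\xi_j(i+1)).
\]
The word \emph{fails} if $\boxtimes$ occurs in some $\xi_j$. It \emph{vanishes} if it does not fail and some $\xi_j$ is entirely blank.

We fix an automaton for which no decidable set contains all vanishing words and no failing word. To obtain one, take a Turing machine for a partial computable function with values in $\{0,1\}$ that has no total computable extension. Let it erase its tape and halt on result $0$, and let it write $\boxtimes$ and move on in case of result $1$. Then use the usual simulation of a Turing machine by a cellular automaton, turning a halted head on a blank cell into a blank. The use of such inseparable sets is standard in the study of finite satisfiability \cite{bgg}.

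We compute each configuration from the previous one with a left-to-right transducer, which also keeps track of the parity of the position. Its sets of \emph{states}, \emph{letters} and \emph{tiles} are
\[
S=(\Delta^2\times\mathbb Z_2)\cup\{e\},\qquad A=\Delta\times\mathbb Z_2,\qquad T=S\times A.
\]
Here $e$ is an error state, and the initial state is $s_0=(\square,\square,1)$. The transition function $\tau\colon T\to T$ is given by
\[
\tau\bigl((b,c,\pi),(d,\pi)\bigr)=\bigl((c,d,\pi+1),(\delta(b,c,d),\pi)\bigr)\qquad\text{if }d\neq\boxtimes,
\]
and by $\tau(s,a)=(e,a)$ in all other cases. For a word $\sigma$ and $i,j\geq1$ define
\[
s_{1,j}=s_0,\qquad a_{i,1}=(\xi_0(i),i\bmod2),\qquad (s_{i+1,j},a_{i,j+1})=\tau(s_{i,j},a_{i,j}).
\]
Thus position $(i,j)$ receives a state from the west and a letter from the south. It passes a state to the east and a letter to the north.

\begin{lemma} \label{lemgrid}
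For every word $\sigma$ the following hold.
\begin{enumerate}
\item For $i,j\geq2$, the first component of $\tau(s_{i,j-1},a_{i-1,j})$ is $e$.
\item If $\sigma$ fails, then $s_{i+1,j}=e$ for some $i,j\geq1$.
\item If $\sigma$ vanishes, then no $s_{i,j}$ equals $e$, and there is $N\geq|\sigma|+2$ such that $s_{N+1,j}=s_{N-1,j}$ and $a_{i,N+1}=a_{i,N}$ for all $i,j$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction, $a_{i,j}$ has parity $i$, and $s_{i,j}$ equals $e$ or has parity $i$. This gives the first claim.

Put $d_{i,j}=\xi_{j-1}(i-j+1)$, which is blank for $i\leq0$ and for $i>|\sigma|+2(j-1)$. We have $d_{i,j+1}=\delta(d_{i-2,j},d_{i-1,j},d_{i,j})$. Proceeding row by row, we find that
\[
s_{i,j}=(d_{i-2,j},d_{i-1,j},i\bmod2)\quad\text{and}\quad a_{i,j}=(d_{i,j},i\bmod2)
\]
up to and including the first position, if any, with $d_{i,j}=\boxtimes$. That position produces $e$, which gives the second claim. If $\sigma$ vanishes, the formulas hold everywhere and only finitely many $d_{i,j}$ are not blank. Any sufficiently large $N$ then satisfies the third claim.
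\end{proof}

\subsection{The patterns}

Let $T^1=\{t^1\mid t\in T\}$ and $T^2=\{t^2\mid t\in T\}$ be two copies of $T$. Given $\sigma$, put $n=|\sigma|+2$, and regard the members of the disjoint union
\[
C=S\cup A\cup T^1\cup T^2\cup\{k,\ell,r_1,\dots,r_n\}
\]
as distinct IRIs. The IRI $\ell$ will be the western border of the grid and the $r_i$ its southern border. The IRI $k$ will serve to recognize the elements that belong to the grid. For $i>n$ we define $r_i=r_{i-2}$; note that for such $i$ also $a_{i,1}=a_{i-2,1}$.

We use seven further IRIs $p,b_1,b_2,b_3,g_1,g_2,g_3$ as predicates, and we abbreviate sets of triples as follows:
\begin{align*}
\beta(u,v)&=\{(u,b_1,v),\ (u,b_2,v),\ (u,b_3,v)\},\\
\gamma(u,v)&=\{(u,g_1,v),\ (u,g_2,v),\ (u,g_3,v)\},\\
E(u,v)&=\{(u,b_1,v),\ (u,g_1,v),\ (v,b_2,u),\ (v,g_2,u)\}.
\end{align*}
Inside a pattern, a set of triples stands for their AND\@. When $\beta(u,v)$ or $\gamma(u,v)$ holds in a graph, we speak of an \emph{edge} from $u$ to $v$.

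The \emph{gates} of an element $w$ are the potential edges listed below, where $s$, $a$ and $t$ range over $S$, $A$ and $T$.
\begin{center}
\begin{tabular}{cll}
type & gates of $w$ & indices of supplied triples \\
\hline
0 & $\gamma(e,w)$, $\beta(w,k)$ & $1,2,3$ \\
1 & $\beta(w,s)$, $\beta(s,w)$, $\gamma(w,a)$, $\gamma(a,w)$ & $1,3$ \\
2 & $\beta(w,t^1)$, $\gamma(t^2,w)$, $\beta(k,w)$, $\gamma(w,k)$ & $3$
\end{tabular}
\end{center}
Let $\New(w)$ consist of the triple $(w,p,p)$ and, for each gate of $w$, those of its three triples whose predicate has an index listed in the last column.

A gate $\beta(u,v)$ or $\gamma(u,v)$ is \emph{triggered} if it has type 0; or it has type 1 and $E(v,u)$ holds; or it has type 2 and both $E(u,v)$ and $E(v,u)$ hold. In each case the triples of $E$ make up for the ones not supplied. Hence, in any graph,
\begin{equation} \label{eqgate}
\text{if $\New(w)$ holds, then every triggered gate of $w$ holds.}
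\end{equation}

\begin{example}
The set $\New(w)$ contains $(w,b_1,s)$ and $(w,b_3,s)$ for every state $s$. The third triple $(w,b_2,s)$ belongs to $E(s,w)$. Thus $E(s,w)$ produces the edge $\beta(w,s)$. By contrast, $E(w,w')$ produces no edge between two elements outside $C$, as no gate joins them. In this way one rule has different effects on different pairs of elements. \qed
\end{example}

Now define
\begin{align*}
Q_0&=(\vx,p,p)\AND(\vy,p,p),\\
Q_1&=E(\vx,\vy)\AND\gamma(\vx,\vz)\AND\beta(\vz,\vy)\AND\New(\vz),\\
Q_2&=\beta(\vx,\vz)\AND\gamma(\vz,\vy),
\end{align*}
and $Q=(Q_0\OPT Q_1)\AND Q_2$. This pattern does not depend on $\sigma$.

The finite set $D_\sigma$ of variable-free triples consists of the following:
\begin{itemize}
\item $(c,p,p)$ and $E(c,d)$, for all $c,d\in C$;
\item for each tile $t=(s,a)$, with $\tau(t)=(s',a')$, the edges
\[
\gamma(s,t^1),\quad\gamma(s,t^2),\quad\beta(t^1,a),\quad\beta(t^2,a),\quad\gamma(t^1,s'),\quad\beta(a',t^2);
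\]
\item the edges $\beta(\ell,\ell)$, $\beta(s_0,\ell)$, $\beta(k,\ell)$ and $\gamma(\ell,r_1)$;
\item for $i\geq1$, the edges $\gamma(r_i,r_{i+1})$, $\gamma(r_i,a_{i,1})$ and $\gamma(r_i,k)$.
\end{itemize}
All three variables occur in $Q_2$, and $\vz$ occurs there in first position. So $D_\sigma$ and $Q$ meet the hypotheses of Lemma~\ref{lemwrap}.

\subsection{Failing words}

Let $G$ be a set of triples that contains $D_\sigma$. Call $x$ a \emph{node} if $(x,p,p)\in G$, and let $W$ be the set of all $w$ for which $\New(w)$ holds. All members of $C\cup W$ are nodes. If $Q$ has no proper answer on $G$, then $G$ obeys the following rule.
\begin{quote}
(R) If $x$ and $y$ are distinct nodes, and $\beta(x,z)$ and $\gamma(z,y)$ hold for some $z$, then $E(x,y)$ holds, and $\gamma(x,w)$ and $\beta(w,y)$ hold for some $w\in W$.
\end{quote}
Otherwise the answer $(x,y)$ to $Q_0$ would pass through the OPT unextended, and would then join with the answer $(x,y,z)$ to $Q_2$.

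An \emph{alarm} is an element $w\in W$ for which $\beta(e,w)$ and $\gamma(w,k)$ hold. An alarm makes $(e,k,w)$ a proper answer to $Q$. Indeed, $Q_0$ and $Q_2$ are clearly matched. So is $Q_1$, because $E(e,k)\subseteq D_\sigma$ and because $\gamma(e,w)$ and $\beta(w,k)$ are gates of type 0.

\begin{lemma} \label{lemfail}
If $\sigma$ fails, then every finite or infinite $G\supseteq D_\sigma$ that obeys {\rm(R)} has an alarm. Consequently, $Q$ has a proper answer on every graph that contains $D_\sigma$.
\end{lemma}
\begin{proof}
The second statement follows from the first by the remarks above. Suppose, then, that $G\supseteq D_\sigma$ obeys (R) and has no alarm.

The sets $W$ and $C$ are disjoint. For $E$ holds between all members of $C$, so all gates of a member of $W\cap C$ would be triggered, and that member would be an alarm by \eqref{eqgate}. In particular, (R) applies whenever one of $x,y$ is in $W$ and the other in $C$.

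We first show that members of $W$ compute $\tau$. Let $w\in W$, $t=(s,a)$ and $\tau(t)=(s',a')$. Then
\begin{equation} \label{eqstep}
E(s,w)\text{ and }E(w,a)\quad\text{imply}\quad\beta(s',w)\text{ and }\gamma(w,a').
\end{equation}
Indeed, the hypotheses trigger the gates $\beta(w,s)$ and $\gamma(a,w)$. For $m=1,2$ we have $\gamma(s,t^m)$ and $\beta(t^m,a)$, so (R) yields $E(w,t^m)$ and $E(t^m,w)$. This triggers $\beta(w,t^1)$ and $\gamma(t^2,w)$. We have $\gamma(t^1,s')$ and $\beta(a',t^2)$, so (R) yields $E(w,s')$ and $E(a',w)$. These trigger the two gates claimed.

We now build a grid. Put $h(0,j)=\ell$ for $j\geq0$ and $h(i,0)=r_i$ for $i\geq1$. By induction on $i+j$ we find, for all $i,j\geq1$, an element $w=h(i,j)$ of $W$ with
\begin{gather*}
\gamma(h(i-1,j),w),\qquad\beta(w,h(i,j-1)),\\
E(s_{i,j},w),\qquad E(w,a_{i,j}),\qquad\beta(k,w),\qquad\gamma(w,k).
\end{gather*}
Write $x=h(i-1,j)$, $y=h(i,j-1)$ and $z=h(i-1,j-1)$. We have
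\[
\beta(x,z),\quad\beta(s_{i,j},x),\quad\beta(k,x),\qquad\gamma(z,y),\quad\gamma(y,a_{i,j}),\quad\gamma(y,k).
\]
The first three edges are in $D_\sigma$ if $i=1$, and follow from the induction hypothesis and \eqref{eqstep} if $i>1$. The same goes for the last three, according as $j=1$ or $j>1$.

Moreover, $x\neq y$. For $i=j=1$ these are $\ell$ and $r_1$. If exactly one of $i,j$ is $1$, then one of $x,y$ is in $C$ and the other in $W$. If $i,j\geq2$ and $x=y$, then both $E(s_{i,j-1},x)$ and $E(x,a_{i-1,j})$ hold. By \eqref{eqstep} and Lemma~\ref{lemgrid}(1) we get $\beta(e,x)$, so $x$ would be an alarm.

Thus (R) provides $w\in W$ with $\gamma(x,w)$ and $\beta(w,y)$. Four more applications of (R), with $x$ or $y$ as the middle element, give $E(s_{i,j},w)$, $E(k,w)$, $E(w,a_{i,j})$ and $E(w,k)$. The gates $\beta(k,w)$ and $\gamma(w,k)$ are then triggered, which completes the induction.

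Since $\sigma$ fails, some $s_{i+1,j}$ equals $e$. By \eqref{eqstep}, $h(i,j)$ is an alarm, a contradiction.
\end{proof}

\subsection{Vanishing words}

For a vanishing word we must find a finite graph on which $Q$ has no answer at all. Two obstacles arise. First, the applications of the rule that serve to compute also demand new elements, and these must not disturb the grid. Second, no triple $(x,y,z)$ may match both $Q_1$ and $Q_2$.

We describe what is needed in terms of edges. A \emph{frame} is a finite set $Z=C\cup W$, with $W$ disjoint from $C$, together with binary relations $\beta$ and $\gamma$ on $Z$. In a frame, $E(x,y)$ means that $x,y\in C$ or that $\beta(x,z)$ and $\gamma(z,y)$ for some $z$. Triggered gates are defined from this relation as before. A pair in $\beta\cap\gamma$ is a \emph{double edge}. A frame is \emph{good} if it has the following properties.
\begin{enumerate}
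\item[(F1)] The edges between members of $C$ are exactly those listed in the definition of $D_\sigma$.
\item[(F2)] If $\beta(x,z)$ and $\gamma(z,y)$, then $\gamma(x,w)$ and $\beta(w,y)$ for some $w\in W$.
\item[(F3)] Every triggered gate of a member of $W$ is an edge.
\item[(F4)] There are no $x,y\in Z$ and $w\in W$ such that $(x,w)$ and $(w,y)$ are both double edges.
\end{enumerate}

We overcome the first obstacle with three extra elements, which meet all demands that the grid does not.

\begin{lemma} \label{lemframe}
If $\sigma$ vanishes, there is a frame that satisfies {\rm(F1)--(F3)}, and satisfies {\rm(F4)} for $x,y\in C$.
\end{lemma}
\begin{proof}
Take $N$ from Lemma~\ref{lemgrid}(3). Call the members of $K=\{1,\dots,N\}^2$ \emph{cells}. Put $i^+=i+1$ for $i<N$ and $N^+=N-1$, and put $j^*=\min(j+1,N)$. For every cell $(i,j)$ we then have
\[
\tau(s_{i,j},a_{i,j})=(s_{i^+,j},a_{i,j^*})\qquad\text{and}\qquad r_{i^+}=r_{i+1}.
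\]
Let
\[
W=K\cup\{\bot_0,\bot_1,\bot_2\},\qquad X=K\cup\{\ell\},\qquad Y=K\cup\{r_1,\dots,r_n\}.
\]
The frame has the edges listed in the definition of $D_\sigma$ and the following ones.
\begin{enumerate}
\item[(a)] For $1\leq i,j\leq N$:
\[
\gamma(\ell,(1,j)),\quad\gamma((i,j),(i^+,j)),\quad\beta((i,1),r_i),\quad\beta((i,j^*),(i,j)).
\]
\item[(b)] For each cell $w=(i,j)$, with $t=(s,a)=(s_{i,j},a_{i,j})$ and $\tau(t)=(s',a')$:
\begin{gather*}
\beta(w,s),\quad\beta(s',w),\quad\beta(w,t^1),\quad\beta(w,k),\quad\beta(k,w),\\
\gamma(a,w),\quad\gamma(w,a'),\quad\gamma(t^2,w),\quad\gamma(e,w),\quad\gamma(w,k).
\end{gather*}
\item[(c)] For $m=0,1,2$: the edges $\gamma(x,\bot_m)$ for $x\in X_m$ and $\beta(\bot_m,y)$ for $y\in Y_m$, where
\[
\begin{array}{c|ll}
m&X_m&Y_m\\ \hline
0&Z\setminus(A\cup T^2)&C\setminus Y\\
1&Z&Z\setminus(A\cup Y)\\
2&Z\setminus X&Z\setminus A.
\end{array}
\]
\item[(d)] The edges $\beta(s,\bot_m)$ for $s\in S$ and $m=0,1,2$, and the edges $\gamma(\bot_m,a)$ for $a\in A$ and $m=1,2$.
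\end{enumerate}
Property (F1) is clear. Inspection of the lists gives three facts:
\begin{gather}
\beta(k,x)\iff x\in X,\qquad\gamma(y,k)\iff y\in Y; \label{fk}\\
\gamma(z,a)\text{ with }a\in A\ \text{ implies }\ z\in Y\cup\{\bot_1,\bot_2\}; \label{fa}\\
\beta(x,z)\text{ with }x\in A\cup T^2\ \text{ implies }\ z\in A\cup T^2. \label{ft}
\end{gather}

\emph{Property (F2).} Let $\beta(x,z)$ and $\gamma(z,y)$. If $y\in A$, then $x\notin A\cup T^2$ by \eqref{fa} and \eqref{ft}, and we take $w=\bot_0$. If $y\notin A\cup Y$, we take $\bot_1$. If $y\in Y$ and $x\notin X$, we take $\bot_2$.

There remains the case $x\in X$ and $y\in Y$. Since no cell has state $e$, the $\beta$-successors of $x$ lie in $X\cup Y\cup(S\setminus\{e\})\cup T^1\cup\{k\}$. The $\gamma$-predecessors of $y$ lie in $X\cup Y\cup A\cup T^2\cup\{e\}$. Hence $z\in X\cup Y$, and there are three possibilities.
\begin{itemize}
\item If $z=\ell$, then $x=\ell$, and $y$ is $r_1$ or some $(1,j)$. Take $w=(1,1)$ or $w=(1,j^*)$, respectively.
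\item If $z\in\{r_1,\dots,r_n\}$, then $x=(i,1)$, $z=r_i$ and $y=r_{i+1}$ for some $i$. Take $w=(i^+,1)$.
\item If $z=(i,j)$, then $x=(i,j^*)$ and $y=(i^+,j)$. Take $w=(i^+,j^*)$.
\end{itemize}

\emph{Property (F3) for cells.} Let $w$, $t$, $s$, $a$, $s'$ and $a'$ be as in (b). To find the $c\in C$ with $E(c,w)$, we go through the $\gamma$-predecessors $z$ of $w$ and list the $c$ that can have $\beta(c,z)$. To find those with $E(w,c)$, we go through the $\beta$-successors $z$ of $w$ and list the $c$ that can have $\gamma(z,c)$.
\begin{center}
\begin{tabular}{ll|ll}
\multicolumn{2}{c|}{$E(c,w)$}&\multicolumn{2}{c}{$E(w,c)$}\\
$z$&$c$&$z$&$c$\\ \hline
from (a)&$s$, $k$, $\ell$&from (a)&$a$, $k$, $r_{i+1}$\\
$a$&copies of tiles $(\cdot,a)$&$s$&copies of tiles $(s,\cdot)$\\
$t^2$&$a'$&$t^1$&$s'$\\
$e$&none&$k$&none
\end{tabular}
\end{center}
So the only gates of type 1 that can be triggered are $\beta(w,s)$, $\beta(s',w)$, $\gamma(a,w)$ and $\gamma(w,a')$. The only tile whose copies occur on both sides is $t$. Hence all triggered gates of $w$ are listed in (b).

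\emph{Property (F3) for $\bot_m$.} The $\gamma$-predecessors of $\bot_m$ form the set $X_m$, and its $\beta$-successors form the set $Y_m$. By \eqref{fk}, the gates $\beta(k,\bot_m)$ and $\gamma(\bot_m,k)$ are triggered only if $X_m$ meets $X$ and $Y_m$ meets $Y$. This is the case for no $m$. All other gates are edges by (c) and (d), except for $\gamma(a,\bot_0)$, $\gamma(\bot_0,a)$ and $\gamma(t^2,\bot_0)$. To be triggered, the first of these needs $E(\bot_0,a)$, which \eqref{fa} excludes. The other two need $E(a,\bot_0)$ and $E(t^2,\bot_0)$, respectively, which \eqref{ft} excludes.

\emph{Property (F4) for $x,y\in C$.} No double edge leads from $C$ to a cell $w$. Indeed, its $\beta$-predecessors in $C$ are $s'$ and $k$, its $\gamma$-predecessors in $C$ are among $\ell,a,t^2,e$, and $s'\neq e$. Nor does a double edge lead from any $\bot_m$ to $C$. Indeed, $\gamma(\bot_m,c)$ with $c\in C$ requires $m\neq0$ and $c\in A$, and then $c\notin Y_m$.
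\end{proof}

To overcome the second obstacle we remove all double edges inside $W$. We use the well-known tournament on seven vertices in which any two vertices have a common out-neighbor \cite{erdos}.

\begin{lemma} \label{lemgood}
If $\sigma$ vanishes, there is a good frame.
\end{lemma}
\begin{proof}
For $\rho,\rho'\in\mathbb Z_7$ write $\rho\to\rho'$ if $\rho'-\rho\in\{1,2,4\}$. We never have both $\rho\to\rho'$ and $\rho'\to\rho$. Every residue is a difference of two members of $\{1,2,4\}$, so for all $\rho_1,\rho_2$ there is $\rho$ with $\rho_1\to\rho$ and $\rho_2\to\rho$.

In the frame of Lemma~\ref{lemframe}, replace $W$ by $W\times\mathbb Z_7$. Keep the edges inside $C$, and give $(w,\rho)$ the same edges to and from $C$ as $w$ had. From $(w,\rho)$ to $(w',\rho')$, put a $\gamma$-edge if $\gamma(w,w')$ and $\rho\to\rho'$, and put a $\beta$-edge if $\beta(w,w')$ and $\rho'\to\rho$.

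Property (F1) is unaffected. The projection onto the old frame preserves $\beta$ and $\gamma$, and hence $E$. So a triggered gate projects to a triggered gate, and (F3) follows. For (F2), take the element $w$ that serves the projections of $x$ and $y$. Pair it with a common out-neighbor of the second components of those among $x,y$ that are outside $C$. Finally, no double edge joins two elements outside $C$. A violation of (F4) would therefore have $x,y\in C$, and it would project to a violation excluded by Lemma~\ref{lemframe}.
\end{proof}

\begin{lemma} \label{lemvanish}
If $\sigma$ vanishes, there is a graph $G\supseteq D_\sigma$ on which $Q$ has no answer. Moreover, $G$ obeys {\rm(R)} also for $x=y$, and has no element $w$ with both $\beta(e,w)$ and $\gamma(w,k)$.
\end{lemma}
\begin{proof}
Take a good frame and regard the members of its set $W$ as fresh IRIs. Let $G$ consist of $D_\sigma$, the sets $\New(w)$ for $w\in W$, and the sets $\beta(u,v)$, $\gamma(u,v)$ and $E(u,v)$ for all pairs in the corresponding relations of the frame.

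We claim that $G$ has no edges other than those of the frame. Suppose that $\beta(u,v)$ holds in $G$ but is not an edge of the frame; the case of $\gamma$ is the same. The triple $(u,b_3,v)$ must then come from some $\New(w)$. So $\beta(u,v)$ is a gate of $w$. Here $w$ and the type of the gate are uniquely determined, because exactly one of $u,v$ lies in $W$. If $\New(w)$ does not supply $(u,b_1,v)$, this triple can only come from $E(u,v)$. If it does not supply $(u,b_2,v)$, this triple can only come from $E(v,u)$. Hence the gate is triggered in the frame, contrary to (F3).

It follows that $\New(z)$ holds in $G$ only for $z\in W$. Indeed, it includes $\beta(z,k)$, and by (F1) no member of $C$ has that edge.

Let $(x,y,z)$ be an answer to $Q_2$. By the claim, (F2) and the definition of $E$, some $(x,y,w)$ is an answer to $Q_1$. So (R) holds whether or not $x=y$. It also follows that $(x,y)$ does not pass through the OPT unextended. Thus $(x,y,z)$ can be an answer to $Q$ only if it is itself an answer to $Q_1$. In that case $z\in W$, and $(x,z)$ and $(z,y)$ are double edges, contrary to (F4). Hence $Q$ has no answer.

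Finally, suppose that $\beta(e,w)$ and $\gamma(w,k)$ hold. By (F1), $w\notin C$. So $w$ is an alarm and gives an answer to $Q$, which is impossible.
\end{proof}

We can now prove Theorem~\ref{thmmain}. If $\sigma$ vanishes, then $P_i(D_\sigma,Q)$ is satisfiable by Lemmas~\ref{lemvanish} and~\ref{lemwrap}(1). If $\sigma$ fails, it is unsatisfiable by Lemmas~\ref{lemfail} and~\ref{lemwrap}(2). Since $D_\sigma$ is computable from $\sigma$, a decision procedure would separate the vanishing words from the failing ones. This contradicts our choice of automaton, and completes the proofs of Theorems~\ref{thmmain} and~\ref{thmclass}.

\begin{remark} \label{remiri}
The pattern $P_2$ exploits the fact that a literal cannot be the first entry of a triple. If constant-equalities may mention only IRIs, undecidability still holds without UNION and with two filters, at the price of either a fourth variable or a third OPT\@. With fresh IRIs $c$ and $d$, use one of
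\begin{align*}
&\Bigl(\bigl(D_\sigma\OPT((Q\AND(q,q,{?w}))\FILTER{?w}=c)\bigr)\\
&\qquad\AND(q,q,c)\AND(q,q,{?w})\Bigr)\FILTER{?w}=d,\\[1ex]
&\Bigl(\bigl((q,q,c)\OPT(((d,p,p)\AND(q,q,\vx))\FILTER\vx=c)\bigr)\\
&\qquad\AND(D_\sigma\OPT Q)\AND(q,q,\vx)\Bigr)\FILTER\vx=d.
\end{align*}
If $\sigma$ vanishes, both patterns have an answer on the graph of Lemma~\ref{lemvanish} extended with $(q,q,c)$ and $(q,q,d)$. Neither has an answer on a graph on which $Q$ has one. In the first pattern, $?w$ would have to equal both $c$ and $d$. In the second, $Q$ would have to bind $\vx$ to $d$, so $(d,p,p)$ would be present and the first OPT would bind $\vx$ to $c$.
\end{remark}

\section{Well-designed patterns and existential rules} \label{seccons}

Call a variable \emph{offending} in a UNION-free pattern if, for some subpattern $P'\OPT P''$, it occurs in $P''$ and outside that subpattern, but not in $P'$. The pattern is \emph{well-designed} \cite{pag} if it has no offending variable and each filter mentions only variables of the pattern it is applied to. Satisfiability of well-designed patterns is decidable for all six kinds of constraint together \cite{zvp}. This result does not survive even one exception.

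\begin{corollary}
Satisfiability is undecidable for the patterns in $\frag{\neg\bound}[3,2,1,0]$ that are well-designed except for a single offending variable. The same holds for $\frag{=_c}[3,2,1,0]$.
\end{corollary}
\begin{proof}
In $P_1(D,Q)$ and $P_2(D,Q)$, the variables $\vx$ and $\vy$ occur in $Q_0$ and nowhere outside $Q$. So only $\vz$ is offending.
\end{proof}

Our second consequence does not mention SPARQL\@. An \emph{existential rule} is a sentence $\forall\bar x\,(\varphi\to\exists\bar w\,\psi)$ whose body $\varphi$ and head $\psi$ are conjunctions of relational atoms. A finite set of facts and a rule \emph{entail} a Boolean query if the query is true in every instance that contains the facts and satisfies the rule. The following sharpens the undecidability of entailment for one rule \cite{blms} with respect to the number of variables.

\begin{corollary}
There are a fixed existential rule, with three body variables and one existential variable, and a fixed Boolean conjunctive query with one variable, for which entailment from a given set of facts is undecidable. Both use constants and only binary predicates. The statement holds over finite instances as well as over arbitrary ones.
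\end{corollary}
\begin{proof}
Read each triple $(u,b,v)$ as the atom $b(u,v)$. Take the rule
\[
\forall x\forall y\forall z\,\bigl(Q_0(x,y)\land Q_2(x,y,z)\to\exists w\,Q_1(x,y,w)\bigr),
\]
the query $\exists w\,(\beta(e,w)\land\gamma(w,k))$, and the facts $D_\sigma$. If $\sigma$ fails, the query is entailed over arbitrary instances by Lemma~\ref{lemfail}. If $\sigma$ vanishes, Lemma~\ref{lemvanish} gives a finite counterexample.
\end{proof}

\section{Conclusion} \label{secconcl}

Each of the three undecidable fragments found in \cite{zvp} is already undecidable with three variables, two OPT operators and no UNION\@. One filter suffices for $\frag{\neg\bound}$ and, using a literal, for $\frag{=_c}$, and two suffice for $\frag{=,\neq}$. None of these numbers can be lowered, however much the others are raised. Decidable classes beyond those of Theorem~\ref{thmclass} must therefore be defined by other criteria, for instance by the places where variables occur, as well-designedness is.

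Two finer questions remain open. We have not settled the case of three variables and two OPT operators when constant-equalities are restricted to IRIs. Also, our construction uses seven predicates, and we do not know how many are needed when all other parameters are minimal.

\end{document}
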